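# Almost Global Multi-task Formation Control under Parametric Uncertainties with a Sensing Range Linear in the Team Size

Claude

*Autonomous unpublished manuscript*

*Abstract*— Barrier functions keep a formation safe, but they can also trap it. This paper studies $N$ double-integrator agents in $\mathbb R^n$, $n\ge2$, with safety distance $d_s>0$ and sensing radius $r_s$. The communication weights are constant, bounded and uncertain. They may be negative, provided that the Laplacian is positive definite on the disagreement subspace. We assume that all desired pairwise distances lie in $(d_s,r_s)$ and that $r_s>\sqrt n\,(N-1)d_s$. For any connected formation graph, we construct a memoryless pairwise controller that prevents all collisions, preserves all formation edges, and reaches the formation from almost every safe initial state. Two examples complete the result. The controller of Han and Panagou can fail on an open set of initial states. In the plane, no edge-preserving controller can improve our range condition for all graphs and team sizes by more than a factor $\sqrt2\pi$.

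## I. INTRODUCTION

Formation control steers a team of agents to prescribed relative positions using local measurements [2]. Physical agents must also avoid each other and stay close enough to communicate, and the strength of their links may be uncertain.

Han and Panagou [1] combined these requirements for non-point agents with parameter-dependent weights; see also [3], [4]. They certify connectedness by Linear Matrix Inequalities (LMIs) and add barrier gradients to a consensus law. Theorems 2 and 3 of [1] assert safety and convergence. However, the convergence proof treats the collision barrier as an increasing function of the norm of the formation error, which it is not. Section IV.A shows that the conclusion can fail on an open set of initial states. The essential difficulty is to exclude stable undesired equilibria.

Other work on this difficulty falls into two groups. The first simplifies the collision constraint. The agents in [5] are points. In [6], separation is enforced between graph neighbors only, and the same is true of the recent law for planar trees in [7], which has no undesired equilibria.

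The second group separates all pairs of non-point agents, often through navigation functions [8]. The function in [9] enumerates the possible multiple collisions. The one in [10] is centralized and restricts the goal positions, while [11] uses a centralized hybrid planner. These three do not preserve a communication graph. Proximity constraints are handled in [12] by planning over cells of the joint configuration space. The theorem in [13] covers all three tasks, but takes as given a potential whose undesired critical points attract a null set.

To our knowledge, no sum of finite-range pair potentials has been proved to achieve all three tasks on general graphs for arbitrarily tight formations. The contributions are as follows.

- We construct such a potential, with an explicit gain, and prove that all its undesired critical points are strict saddles for every admissible parameter. We require desired distances in $(d_s,r_s)$, bounded weights satisfying the connectedness condition of [1], and $r_s>\sqrt n(N-1)d_s$ (Sections III.A and III.B).
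- Under these assumptions, a single controller is safe from every safe initial state, at any initial velocity, and converges from almost every one (Section III.C).
- In the plane, a range of order $Nd_s$ is necessary for some graphs if the formation edges are to be preserved, even under the assumptions of [1] (Section IV.B).

Several ingredients are borrowed. Turning critical points near obstacles into saddles by a large gain goes back to [8]. Separating agents along a coordinate is a device from centralized motion planning [14]. Our force-balance and buckling arguments follow the viewpoint of tensegrity theory [15]. The new elements are a two-level ordering potential and a bound on the link tensions that is independent of its gain.

## II. PRELIMINARIES

Notations: $a_+=\max\{a,0\}$; $\|\cdot\|$: Euclidean norm; $z^k$: the $k$-th coordinate of a vector $z\in\mathbb R^n$; $1_N$: the vector of ones; $\otimes$: Kronecker product. Let $\mathcal P$ be the set of pairs $e=(i,j)$ with $1\le i<j\le N$. For scalars or vectors $v_1,\dots,v_N$, we write $v_e=v_{ij}=v_i-v_j$.

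### A. Model Formulation

Consider $N\ge2$ agents in $\mathbb R^n$, $n\ge2$, with dynamics

$$\dot x_i=\rho_i,\qquad \dot\rho_i=u_i. \tag{1}$$

Agent $i$ senses the set $\mathcal N_i^s=\{j\ne i:\|x_{ij}\|<r_s\}$. The desired configuration is $\tau=(\tau_1,\dots,\tau_N)$ up to translation, and $y_i=x_i-\tau_i$. The formation graph has edge set $\mathcal E^f\subseteq\mathcal P$ and neighbor sets $\mathcal N_i^f$. The *safe set* is

$$\mathcal S=\{x:\ \|x_e\|>d_s\ \ \forall e\in\mathcal P,\quad \|x_e\|<r_s\ \ \forall e\in\mathcal E^f\}.$$

An unknown constant $\theta\in\Omega$ determines real symmetric weights $G_e(\theta)$, which are zero for $e\notin\mathcal E^f$. Their Laplacian is defined by $v^TL(\theta)v=\sum_eG_e(\theta)v_e^2$. We also allow an uncertain symmetric gain $w_e(\theta)$ on the barrier force of each pair. The setting of [1] is $w_e\equiv1$.

### B. Problem Formulation

As in [1], the controller must be memoryless and pairwise:

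$$u_i=\sum_{j\in\mathcal N_i^s}f_{ij}\big(x_{ij},\rho_{ij},G_{ij}(\theta),w_{ij}(\theta)\big). \tag{2}$$

*Problem 1:* Find functions $f_{ij}$, independent of $\theta$ and of the initial state, such that for each $\theta\in\Omega$:

1) every solution with $x(0)\in\mathcal S$ remains in $\mathcal S$ for all $t\ge0$;
2) for almost every such initial state, $y_{ij}(t)\to0$ and $\rho_{ij}(t)\to0$ for all $i,j$. □

Our assumptions are:

- Assumption 1: $d_s<\|\tau_e\|<r_s$ for all $e\in\mathcal P$.
- Assumption 2: There are known constants $\Gamma,m$ such that, for all $\theta\in\Omega$, $\sum_e|G_e(\theta)|\le\Gamma$, $w_e(\theta)\ge1$, $\sum_ew_e(\theta)\le m$, and $L(\theta)$ is positive definite on $1_N^\perp$.
- Assumption 3: $r_s>\sqrt n\,(N-1)d_s$.

*Remark 1:* The assumptions on the target in [1] are

$$r_z\le\|\tau_e\|\le r_s-\varepsilon\ \ (e\in\mathcal E^f),\qquad 2\|\tau_e\|+d_s<r_s\ \ (e\in\mathcal P), \tag{3}$$

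where $r_z>d_s$ activates collision avoidance and $\varepsilon$ is a hysteresis width. Assumption 1 allows targets more than twice as wide. Its lower bound only says that the target is collision-free.

The definiteness in Assumption 2 is what the LMI test of [1] certifies. There it is applied to the initial graph, which may be taken as $\mathcal E^f$ here. The bound $\Gamma$ exists for polynomial weights on a compact $\Omega$. Assumption 3 is additional, and Section IV.B shows that it cannot be dropped. □

### C. Two Known Results

*Lemma 1 (Łojasiewicz inequality, see [16]):* Let $V$ be a $C^1$ semialgebraic function on an open set containing $\xi^*$. There are $\beta\in(0,1)$ and $C>0$ such that $|V(\xi)-V(\xi^*)|^\beta\le C\|\nabla V(\xi)\|$ near $\xi^*$. □

*Lemma 2 ([17, Theorem 2]):* Let $\Phi$ be a $C^1$ map of an open subset of a Euclidean space into itself, with $D\Phi$ invertible everywhere. Call a fixed point unstable if $D\Phi$ has an eigenvalue of modulus greater than one there. The points whose iterates converge to an unstable fixed point form a set of measure zero. □

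## III. MAIN RESULTS

We first design the controller, then locate the stable critical points of its potential, and finally study the trajectories. Assumptions 1–3 hold throughout this section. The unit of length is chosen so that $r_s=1$.

### A. Multi-Objective Controller Design

Choose $\delta>0$ so small that $r_1=d_s+\delta$ and $r_2=d_s+2\delta$ satisfy

$$r_2<\|\tau_e\|<1-\delta\quad(e\in\mathcal P),\qquad \sqrt n\,(N-1)r_2\le1-\delta. \tag{4}$$

Choose orthonormal axes in which every $\tau_e^k$ is nonzero. Almost every choice works. Put

$$s_e^k=\operatorname{sign}\tau_e^k,\qquad \nu_e^k=|\tau_e^k|/\|\tau_e\|,\qquad \gamma=\min_{e,k}\nu_e^k.$$

Define $F$ and $H$, and fix a gain $K$, by

$$F=2n^{3/2}N\Gamma,\qquad H=\frac{n(F+4m)}{d_s^2\delta^2},\qquad K\ge\frac{(120H)^3}{\gamma^6d_s^2\delta^4}. \tag{5}$$

In particular, $K\ge H\ge\max\{1,F\}$.

For collision avoidance and connectedness maintenance, let $\varphi(t)=(1/t-1)_+^3$ for $t>0$, and set

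$$c(r)=\varphi\Big(\frac{r-d_s}{\delta}\Big),\qquad b(r)=\varphi\Big(\frac{1-r}{\delta}\Big).$$

Both functions are $C^2$. The nonincreasing barrier $c$ blows up at $d_s$ and vanishes for $r\ge r_1$. The nondecreasing barrier $b$ blows up at $1$ and vanishes for $r\le1-\delta$.

With $a=(1/t-1)_+$, we have $\varphi=a^3$, $|\varphi'|=3a^2(1+a)^2$ and $\varphi''=6a(1+a)^3(1+2a)$. Thus $\varphi''\le144$ for $a\le1$, and $\varphi''\le12a|\varphi'|$ for $a\ge1$. For $\psi\in\{b,c\}$, it follows that

$$\psi\le|\psi'|,\qquad 0\le\psi''\le144\delta^{-2}+12\delta^{-1}\psi^{1/3}|\psi'|. \tag{6}$$

To remove deadlocks, we introduce the *ordering potential*

$$O_e(z)=\frac13\sum_{k=1}^nA_k\,q_e^k(z)^3,\qquad q_e^k(z)=(r_2\nu_e^k-s_e^kz^k)_+,$$

where $A_1=\dots=A_{n-1}=K^2$ and $A_n=K$. It asks each pair to have its desired order, with a small clearance, in every coordinate. The last coordinate is softer than the others, so that agents pressed together can slip past each other along it. For $\|z\|<1$, we have $q_e^k<2$ and $O_e<3nK^2$.

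Pairs outside $\mathcal E^f$ must be able to leave sensing range, so we saturate their potentials. Let $T=7nK^2$, and define a concave $C^2$ function $\sigma$ by $\sigma(0)=0$ and

$$\sigma'(t)=\begin{cases}1,&t\le T,\\ 1-3a^2+2a^3,&t=(1+a)T,\ 0\le a\le1,\\ 0,&t\ge2T.\end{cases}$$

Let $\sigma_e$ be the identity for $e\in\mathcal E^f$, and $\sigma_e=\sigma$ otherwise. The pair potential is

$$\Psi_e(z)=c(\|z\|)+\sigma_e\big(b(\|z\|)+O_e(z)\big),\qquad d_s<\|z\|<1.$$

For $e\notin\mathcal E^f$, it is constant near $\|z\|=1$, and we extend it by that constant. Each $\Psi_e$ is nonnegative, $C^2$ and semialgebraic. By (4), it vanishes near $\tau_e$.

With $\Psi_{ji}(z)=\Psi_{ij}(-z)$, the controller is

$$u_i=-\sum_{j\in\mathcal N_i^s}w_{ij}(\theta)\nabla\Psi_{ij}(x_{ij})-\sum_{j\in\mathcal N_i^f}G_{ij}(\theta)(y_{ij}+\rho_{ij}). \tag{7}$$

On $\mathcal S$, it has the form (2). We now fix any $\theta\in\Omega$ and omit it from the notation. Writing $\mathbf L=L\otimes I_n$, the closed loop is

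$$\dot x=\rho,\quad \dot\rho=-\nabla U(x)-\mathbf L\rho,\qquad U=\sum_{e\in\mathcal P}\Big(\tfrac12G_e\|y_e\|^2+w_e\Psi_e(x_e)\Big). \tag{8}$$

### B. Checking the Critical Points of the Uncertain Potential

Let $x\in\mathcal S$ be a critical point of $U$, and put $\ell_e=\|x_e\|$. Pairs with $\ell_e\ge1$ contribute nothing to the derivatives of $U$. *In this subsection, all pairs and sums are therefore restricted to $\ell_e<1$.* Write $q_e^k=q_e^k(x_e)$ and $\chi_e=\sigma_e'(b(\ell_e)+O_e(x_e))\in[0,1]$. Define the nonnegative numbers

$$\lambda_e=\frac{w_e|c'(\ell_e)|}{\ell_e},\quad \mu_e=\frac{w_e\chi_eb'(\ell_e)}{\ell_e},\quad o_e^k=w_e\chi_eA_k(q_e^k)^2,\quad \Lambda=\sum_e\lambda_e.$$

The first three measure repulsion, link tension and ordering force. Differentiating $U$ along a displacement $v\in\mathbb R^N$ of the $k$-th coordinates gives

$$\sum_e(\lambda_ex_e^k+o_e^ks_e^k)\,v_e=\sum_e(G_ey_e^k+\mu_ex_e^k)\,v_e. \tag{9}$$

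We first bound the tensions independently of $K$.

*Lemma 3:* At every critical point,

$$\sum_e\big(|G_e|\,\|y_e\|+\mu_e\ell_e\big)\le F. \tag{10}$$

Moreover, if $\chi_e<1$, then $\ell_e>1-\delta$ and $o_e^k\le\mu_e\ell_e$ for all $k$.

*Proof:* Since $\|y_e\|<2$, we have $\sum_e|G_e|\|y_e\|\le2\Gamma$. A *gap* in coordinate $k$ is an interval of length greater than $r_2$ between two consecutive values among $x_1^k,\dots,x_N^k$. There are at most $n(N-1)$ gaps in total.

Fix a gap. Put $v_i=1$ for the agents above it and $v_i=0$ for those below it. A pair crossing the gap has $x_e^kv_e=|x_e^k|>r_2$, so $\lambda_e=0$. If it also has $s_e^kv_e=1$, then $s_e^kx_e^k>r_2$, so $o_e^k=0$. Hence the left side of (9) is nonpositive, and

$$\sum_{e\text{ crossing the gap}}\mu_e|x_e^k|\le2\Gamma.$$

If $\mu_e>0$, then $\ell_e>1-\delta$. By (4), some coordinate satisfies $|x_e^k|\ge\ell_e/\sqrt n>(N-1)r_2$, so $e$ crosses a gap in that coordinate. Summing over all gaps gives $\sum_e\mu_e\ell_e\le2n^{3/2}(N-1)\Gamma$, which proves (10).

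If $\chi_e<1$, then $b(\ell_e)>T-3nK^2=4nK^2$. Thus $\ell_e>1-\delta$. By (6), $b'(\ell_e)>4K^2\ge A_k(q_e^k)^2$, which gives the last claim. □

By (10), the right side of (9) is at most $F$ whenever all $|v_e|\le1$. Taking $v_i=x_i^k$ gives

$$\sum_e\lambda_e(x_e^k)^2+\sum_eo_e^ks_e^kx_e^k\le F. \tag{11}$$

Taking $v_i=\tau_i^k$ gives $\sum_eo_e^k|\tau_e^k|\le F+\Lambda$. Since $|\tau_e^k|\ge\gamma d_s$ and $w_e\ge1$, we obtain

$$A_k(q_e^k)^2\le\frac{F+\Lambda}{\gamma d_s}\qquad\text{whenever }\chi_e=1. \tag{12}$$

Next we show that a strongly compressed configuration buckles along the last coordinate.

*Lemma 4:* If $\nabla^2U(x)\ge0$ at the critical point, then $F+\Lambda\le(120HK)^{3/2}$.

*Proof:* Put $\eta_e=(x_e^n/\ell_e)^2\in[0,1]$. Since $o_e^n\le4Kw_e$, inequality (11) with $k=n$ yields

$$\sum_e\lambda_e\eta_e\le(F+4mK)/d_s^2\le\delta^2HK. \tag{13}$$

The second derivative of $\psi(\|z\|)$ with respect to $z^n$, at $z=x_e$, is $\psi''\eta_e+\psi'(1-\eta_e)/\ell_e$. That of $O_e$ is $2Kq_e^n\le4K$. Since $\sigma_e''\le0$, we have

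$$0\le\frac12\sum_{i=1}^N\frac{\partial^2U}{\partial(x_i^n)^2}\le\sum_e\Big[G_e+w_ec''(\ell_e)\eta_e-\lambda_e(1-\eta_e)+w_e\chi_eb''(\ell_e)+\mu_e+4Kw_e\Big]. \tag{14}$$

We bound the terms in turn, using $144m\delta^{-2}\le36H$. By (6), $c(\ell_e)\le w_e|c'(\ell_e)|\le\lambda_e\le\Lambda$. Hence (6) and (13) give

$$\sum_ew_ec''(\ell_e)\eta_e\le36H+12HK\Lambda^{1/3}.$$

If $\chi_e>0$, then $b(\ell_e)\le2T$. For $e\notin\mathcal E^f$, this follows from the definition of $\sigma$. For $e\in\mathcal E^f$, it follows from $b(\ell_e)\le b'(\ell_e)\le\mu_e\ell_e\le F\le K$. Therefore, by (6) and (10),

$$\sum_ew_e\chi_eb''(\ell_e)\le36H+12\delta^{-1}(14nK^2)^{1/3}F\le36H+29HK.$$

Each of the remaining sums $\sum_e(G_e+4Kw_e)$, $\sum_e\lambda_e\eta_e$ and $\sum_e\mu_e$ is at most $HK$. For the last one, use $\sum_e\mu_e\le F/d_s$. Substitution into (14) gives

$$\Lambda\le104HK+12HK\Lambda^{1/3}.$$

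Thus either $\Lambda<1$ or $\Lambda^{2/3}\le116HK$. In both cases $\Lambda\le(116HK)^{3/2}$. The claim follows from $F\le(HK)^{3/2}$ and $116^{3/2}+1<120^{3/2}$. □

The repulsion is thus of order at most $K^{3/2}$, which is too weak to resist the gain $K^2$. This leads to the central result.

*Theorem 1:* Under Assumptions 1–3, with the design (4)–(5), the following holds for every $\theta\in\Omega$. At each critical point of $U$ in $\mathcal S$ that is not a translate of $\tau$, the Hessian of $U$ has a negative eigenvalue.

*Proof:* Let $\nabla U(x)=0$ and $\nabla^2U(x)\ge0$. We show that $x$ is a translate of $\tau$. Note that

$$q_e^k\le\gamma\delta\quad\Longrightarrow\quad s_e^kx_e^k\ge r_2\nu_e^k-\gamma\delta\ge r_1\nu_e^k. \tag{15}$$

1) *The first $n-1$ coordinates are ordered.* Let $k<n$ and $\chi_e=1$. By (12), Lemma 4 and (5),

$$(q_e^k)^2\le\frac{(120H)^{3/2}}{\gamma d_s\sqrt K}\le\gamma^2\delta^2.$$

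So the conclusion of (15) holds for these $e$ and $k$.

2) *The repulsion is bounded independently of $K$.* If $\lambda_e>0$, then $\ell_e<r_1$, so $\chi_e=1$ by Lemma 3. Step 1 then gives $|x_e^1|\ge\gamma d_s$. Now consider (11) with $k=1$. The term $o_e^1s_e^1x_e^1$ is nonnegative if $\chi_e=1$, by Step 1. Otherwise it is at least $-\mu_e\ell_e$, by Lemma 3. Hence $\gamma^2d_s^2\Lambda\le2F$, and so $F+\Lambda\le3H/\gamma^2$.

3) *The repulsion vanishes.* For $\chi_e=1$, inequality (12) with $k=n$ now gives

$$(q_e^n)^2\le\frac{3H}{\gamma^3d_sK}\le\gamma^2\delta^2.$$

For such a pair, (15) applies in every coordinate. Since $\sum_k(\nu_e^k)^2=1$, we get $\ell_e\ge r_1$. All other pairs have $\ell_e>1-\delta>r_1$. Thus every $\lambda_e$ is zero.

4) *The formation error vanishes.* Take $v_i=y_i^k$ in (9) and sum over $k$:

$$y^T\mathbf Ly=\sum_{e,k}o_e^ks_e^ky_e^k-\sum_e\mu_ex_e^Ty_e.$$

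If $o_e^k>0$, then $s_e^kx_e^k<r_2\nu_e^k<|\tau_e^k|$, so $s_e^ky_e^k<0$. If $\mu_e>0$, then $\ell_e>\|\tau_e\|$, so $x_e^Ty_e>0$. Hence $y^T\mathbf Ly\le0$, and Assumption 2 gives $y_1=\dots=y_N$. □

### C. Safety and Convergence

The inputs (7) sum to zero and depend only on relative states. We may therefore subtract the averages from $x$, $\rho$ and $\tau$, and study (8) on

$$\mathcal X=(\mathcal S\cap\mathcal H)\times\mathcal H,\qquad \mathcal H=\Big\{v\in(\mathbb R^n)^N:\ \sum_iv_i=0\Big\}.$$

The vector field is $C^1$ on $\mathcal X$, and $\mathbf L$ is positive definite on $\mathcal H$.

*Theorem 2:* Under Assumptions 1–3 and the controller (7), let $\theta\in\Omega$ and $x(0)\in\mathcal S$, with $\rho(0)$ arbitrary. The solution exists and satisfies $x(t)\in\mathcal S$ for all $t\ge0$. In particular, no collision occurs and the sensing graph stays connected. The input is bounded by a constant that depends on the initial state but not on $t$ or $\theta$.

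*Proof:* The energy $W=U+\frac12\|\rho\|^2$ satisfies $\dot W=-\rho^T\mathbf L\rho\le0$. Hence

$$W(t)\le W_0:=2\Gamma+m\max_e\Psi_e(x_e(0))+\tfrac12\|\rho(0)\|^2.$$

We have $y^T\mathbf Ly\ge0$, $\Psi_e\ge0$ and $w_e\ge1$. So $W_0$ bounds $\frac12\|\rho\|^2$, every $c(\|x_e\|)$, and $b(\|x_e\|)$ for every $e\in\mathcal E^f$. Assumption 2 forces the formation graph to be connected, so $\mathcal S\cap\mathcal H$ is bounded. The solution therefore stays in a compact set $\Xi\subset\mathcal X$ that is independent of $\theta$. This gives global existence and safety. The input bound follows from the compactness of $\Xi$ and the bounds on the weights. □

It remains to establish the second item of Problem 1.

*Theorem 3:* Under Assumptions 1–3 and the controller (7), for each $\theta\in\Omega$ the desired formation is locally exponentially stable. Moreover, for all initial states in $\mathcal S\times\mathbb R^{nN}$ outside a relatively closed set of measure zero, and for all $i,j$:

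1) $\lim_{t\to\infty}\|\rho_i-\rho_j\|=0$;
2) $\lim_{t\to\infty}\|(x_i-\tau_i)-(x_j-\tau_j)\|=0$.

*Proof:* Near $\tau$, all $\Psi_e$ vanish, and (8) becomes $\ddot y=-\mathbf L(y+\dot y)$. Each mode on $\mathcal H$ has characteristic polynomial $\zeta^2+a\zeta+a$ with $a>0$. Thus $(\tau,0)$ is exponentially stable, and its basin of attraction is open.

We next show that every solution $\xi=(x,\rho)$ converges, by the method of [18]. Let $V=W+\epsilon\rho^T\nabla U$ and $g=\|\rho\|+\|\nabla U\|$. The function $V$ is $C^1$ and semialgebraic, and

$$\dot V=-\rho^T\mathbf L\rho-\epsilon\|\nabla U\|^2+\epsilon\rho^T\nabla^2U\rho-\epsilon\rho^T\mathbf L\nabla U.$$

The Hessian is bounded on $\Xi$. For small $\epsilon>0$, Young's inequality therefore gives constants $\kappa,C>0$ such that, on $\Xi$,

$$\dot V\le-\kappa g^2,\qquad \|\nabla V\|\le Cg,\qquad \|\dot\xi\|\le Cg.$$

Let $\xi^*\in\Xi$ be a limit point, so that $V(\xi(t))$ decreases to $V^*=V(\xi^*)$. If $V^*$ is attained in finite time, then $g=0$ afterwards and the solution is at rest. Otherwise, Lemma 1 gives a ball around $\xi^*$ and $\kappa'>0$ such that

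$$-\frac{d}{dt}(V-V^*)^{1-\beta}\ge\kappa'\|\dot\xi\|$$

while the solution is in the ball. Choose a time at which both $\|\xi-\xi^*\|$ and $(V-V^*)^{1-\beta}/\kappa'$ are less than half its radius. By integration, the solution never leaves the ball afterwards and has finite length. It therefore converges to $\xi^*$, which must be an equilibrium $(x^*,0)$ with $\nabla U(x^*)=0$.

Suppose that $x^*\ne\tau$. By Theorem 1 and translation invariance, $\nabla^2U(x^*)$ has a negative eigenvalue on $\mathcal H$. On this space, the least eigenvalue of the symmetric matrix

$$\zeta^2I+\zeta\mathbf L+\nabla^2U(x^*)$$

is negative at $\zeta=0$ and positive for large $\zeta$. It vanishes at some $\zeta>0$, which is then an eigenvalue of the linearization of (8).

By Theorem 2, the time-one map $\Phi$ sends $\mathcal X$ into itself. As the flow of a $C^1$ field, it is $C^1$ with invertible derivative. At $(x^*,0)$, its derivative has the eigenvalue $\exp(\zeta)>1$. By Lemma 2, the states converging to any undesired equilibrium form a null set. All other states converge to $(\tau,0)$. Restoring the averages multiplies the exceptional set by $\mathbb R^{2n}$, so it remains null. □

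*Remark 2:* An exceptional set is unavoidable for locally Lipschitz static feedback of relative states, for the usual topological reason [8]. A basin of attraction is contractible [19], but $\mathcal X$ is not. Indeed, map a unit vector $h$ to the safe configuration $x_i=ir_1h$, centered and at rest. Following this by $x\mapsto x_{21}/\|x_{21}\|$ gives the identity of the unit sphere. □

*Remark 3:* For uniformly random axes, $\nu_e^k<t$ has probability $O(t)$. A union bound therefore gives axes with $1/\gamma=O(N^2)$, for fixed $n$. The gain (5) is then polynomial in $N$, $\Gamma$, $m$, $1/d_s$ and $1/\delta$. It requires no lower bound on the algebraic connectivity. □

## IV. EXAMPLES

Both examples are planar and are treated analytically.

### A. Example 1: A 3-Agent Case

Take the complete graph, $d_s=0.9$, $r_z=1$, $r_s=41$, a small $\varepsilon$, and

$$\tau_1=(-\tfrac12,0),\quad \tau_2=(\tfrac12,0),\quad \tau_3=(0,\tfrac{\sqrt3}2),\qquad G_{12}=200,\quad G_{13}=G_{23}=1.$$

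The assumptions of [1] and ours both hold. The controller (16) of [1] has the form (8), with $w_e=1$ and $\Psi_e$ replaced by the sum of two nonnegative barriers. Its connectedness barrier is at most $\|y_e\|^2/(40-\|y_e\|)$. Its collision barrier vanishes with its gradient at $\|x_e\|=1$ and is inactive beyond. These facts hold for all positive values of its tuning parameters.

Start at rest from $x=(\tau_1,\tau_2,-\tau_3)$. The energy is at most $3+6/(40-\sqrt3)<3.2$, and it is below $3.2$ at all nearby states. Along a collision-free solution from such a state, the energy does not increase. All edges therefore persist, and $\|y_{12}\|<0.2$.

Put $z=x_3-\frac12(x_1+x_2)$. Then

$$z-\tau_3=\tfrac12(y_{31}+y_{32}),\qquad z-\tau_1=x_{31}+\tfrac12y_{12},\qquad z-\tau_2=x_{32}-\tfrac12y_{12}.$$

Consequently, $\|z-\tau_3\|<\sqrt{3.2}<1.8$, and $\|z-\tau_i\|>0.8$ for $i=1,2$. So $z$ meets neither the segment $[\tau_1,\tau_2]$ nor the rays $\tau_i+a(\tau_i-\tau_3)$, $a\ge0$, $i=1,2$. The union of these three sets separates $-\tau_3$ from $\tau_3$.

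Hence, on an open set of initial states, the controller of [1] either causes a collision or misses the formation. By Theorems 2 and 3, the controller (7) succeeds from almost all of these states.

### B. Example 2: An $N$-Agent Cycle

With a short sensing range, the agents can lock into an arch. The construction uses the regular odd polygons, which maximize perimeter for a given diameter [20].

*Proposition 1:* Let $n=2$, let $N\ge3$ be odd, and let the formation graph be the cycle $1,2,\dots,N$. There are $d_s$ with $r_s>Nd_s/\pi$, a target $\tau$ satisfying Assumption 1, and a nonempty open set $Z\subset\mathcal S$ with the following property. No continuous motion in $\mathcal S$ that starts in $Z$ converges to the formation. For all large odd $N$, the target can also be chosen to satisfy (3).

*Proof:* Set $r_s=1$, identify the plane with $\mathbb C$, and take indices modulo $N$. For $x\in\mathcal S$, define

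$$p_j=1-|x_{j+1}-x_j|>0,\qquad \alpha_j=\arg\frac{x_{j-1}-x_j}{x_{j+1}-x_j}\in(-\pi,\pi].$$

The product of these ratios is $(-1)^N=-1$, so $\sum_j\alpha_j\in\pi+2\pi\mathbb Z$. Put

$$d_*=2\sin\frac{\pi}{2N},\qquad \bar p=\frac{d_*^2}4,\qquad a(p)=2\arcsin\Big(\frac{d_s}2\sqrt{1+p/2}\Big).$$

At $d_s=d_*$, we have $a(0)=\pi/N<a(\bar p)$. We can therefore fix $d_s<d_*<\pi/N$ such that

$$\bar p\le d_s^2/2,\qquad (N-1)a(0)+a(\bar p)>\pi. \tag{16}$$

Let $Z$ consist of the $x\in\mathcal S$ with all $p_j<\bar p$, all $\alpha_j\in(0,\pi)$, and $\sum_j\alpha_j=\pi$. It is invariant under translations. It is open, because the angle sum is locally constant there.

To see that $Z$ is nonempty, take the regular star polygon $x_j=R(-1)^j\exp(-\mathrm ij\pi/N)$ with edge length $l$. All its angles $\alpha_j$ equal $\pi/N$, and its pairwise distances range from $ld_*$ to $l$. It lies in $Z$ when $l<1$ is close to $1$.

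We claim that $Z$ is closed in $\mathcal S$. At a limit point in $\mathcal S$, all $p_j\le\bar p$, and the angles lie in $[0,\pi]$ and sum to $\pi$. With $P_j=\max\{p_{j-1},p_j\}$, the law of cosines gives

$$d_s^2<|x_{j+1}-x_{j-1}|^2\le P_j^2+4(1-P_j)\sin^2(\alpha_j/2).$$

Since $P_j\le d_s^2/2$, it follows that

$$4\sin^2(\alpha_j/2)>d_s^2\,\frac{1-P_j/2}{1-P_j}\ge d_s^2(1+P_j/2).$$

Thus $\alpha_j>a(P_j)\ge a(0)>0$, and all angles lie in $(0,\pi)$. If some $p_j$ equalled $\bar p$, then (16) would give $\sum_j\alpha_j>\pi$. So the limit point belongs to $Z$.

A motion in $\mathcal S$ that starts in $Z$ therefore stays in $Z$, and it cannot converge to a safe formation outside $Z$. The mirror image of the star polygon is such a formation, and it satisfies Assumption 1.

For large $N$, take instead $N$ points of a $\lceil\sqrt N\rceil\times\lceil\sqrt N\rceil$ grid with spacing $2d_s$. Its diameter is at most $2\sqrt{2N}d_s<2\pi\sqrt{2/N}$, which tends to zero. It thus lies outside $Z$, and it satisfies both Assumption 1 and (3), with $r_z=2d_s$ and a small $\varepsilon$. □

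In the plane, Assumption 3 asks for $r_s>\sqrt2(N-1)d_s$. As a condition covering all graphs and team sizes, it is therefore optimal within the factor $\sqrt2\pi<4.5$. Proposition 1 also shows that no edge-preserving controller, even a centralized one, can guarantee convergence under (3) and connectedness alone.

## V. CONCLUSION AND DISCUSSION

Under Assumptions 1–3, the multi-task formation problem of [1] is solved almost globally by a memoryless pairwise controller. The design applies to every connected formation graph, to uncertain signed weights, and to formations whose agents nearly touch. The proof bounds the link tensions by a cut argument and then shows that every undesired equilibrium is a strict saddle.

Some limits remain. The parameter is constant, and the exceptional null set may depend on it. The gain (5) is a very conservative certificate rather than a practical tuning rule, and no prescribed actuator bound is enforced. All pairs must be within sensing range in the desired formation, as they are under (3). Finally, the lower bound is planar and concerns controllers that preserve the formation edges. We do not know whether a pairwise law that exchanges edges can work with a shorter range.
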